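\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,natbib,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\title{The rank-augmented van Trees inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The augmented van Trees inequality of Young (2026) bounds the Bayes risk from below using the Fisher information and an auxiliary function of the parameter. We show that, with no further assumption on the model, the auxiliary function may also depend on the rank of the score. The optimized bound is the best possible given the prior and the distribution of the score. It therefore dominates every bound based on the Fisher information, and it equals the Bayes risk in models with monotone likelihood ratio. The same argument gives a finite-sample comparison with the Gaussian shift experiment, for all priors and all bounded bowl-shaped losses, with an error of the sharp order $n^{-1/2}$ under a third moment condition on the score. For pointwise estimation of a H\"older regression function, we reduce the factor between the minimax lower bound and the linear benchmark from $1.69$ to $1.17$ for all $\beta\in(0,2]$ and all dimensions, and from $1.37$ to $1.16$ in the univariate case with $\beta=2$. Both constants are smaller than the factor $1.25$ given by Donoho and Liu's hardest one-dimensional subfamilies. The inequality extends to vector parameters and non-differentiable functionals.
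\end{abstract}

\section{Introduction}\label{sec:intro}

The inequality of \citet{vantrees} converts a Fisher information calculation into a lower bound on the Bayes risk, and since \citet{gill} it has been a standard route to minimax lower bounds. Its constants are sharp when the prior is wide compared with the noise. In nonparametric problems the hardest priors are about as wide as the noise, and much can be lost. \citet{young} recovers part of the loss by introducing an augmentation function, and locates the pointwise minimax risk over H\"older classes within a factor $1.69$. \citet{outrigger} obtain the same factor for non-Gaussian errors.

Part of the remaining loss cannot be recovered from the Fisher information. For one observation from $N(t,1)$ with $|t|\le1$, the minimax squared risk is about $0.450$ \citep{casella}. The binary model $P_t(X=\pm1)=(1\pm\sin t)/2$ also has Fisher information $1$, but there the estimator $X/(2\sin 1)$ has risk
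\begin{equation}\label{eq:binary}
\frac{1}{4\sin^21}+t^2-\frac{t\sin t}{\sin 1}\le\frac{1}{4\sin^21}<0.354,\qquad |t|\le1.
\end{equation}
So no inequality that sees only the Fisher information can give more than $0.354$ for the normal model.

The two models differ in the distribution of the score. This distribution is usually easy to approximate, because with independent observations the score is a sum of independent terms. In this paper we find the van Trees inequality that makes full use of it.

\subsection{The augmented van Trees inequality, and outline of our contributions}

Let $(P_t)_{t\in T}$ be a model indexed by $T=[t_1,t_2]$, and write $\E_t$ for expectation under $P_t$. We work under the assumption of \citet{young}:
\begin{enumerate}[label=(M)]
\item\label{M} $P_t$ has a jointly measurable density $p(x,t)$ with respect to a $\sigma$-finite measure $\nu$ on $\cX$. The map $t\mapsto p(x,t)$ is absolutely continuous for $\nu$-almost every $x$. With $\rho_t:=(\partial_tp/p)\ind_{\{p>0\}}$ and $\cI(t):=\E_t\rho_t^2$, we have $\int_T\cI<\infty$.
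\end{enumerate}
For a prior density $\mu$ and an absolutely continuous $\alpha:T\to\R$ vanishing at $t_1$ and $t_2$, Theorem~1 of \citet{young} states that every estimator $\hat t$ satisfies
\begin{equation}\label{eq:young}
\int_T\E_t(\hat t-t)^2\,\mu(t)\,dt\ \ge\ \frac{(\int_T\alpha)^2}{\int_T\{\cI\alpha^2+(\alpha')^2\}/\mu}.
\end{equation}
In such integrals we take $0/0=0$ and $c/0=\infty$ for $c>0$. We strengthen \eqref{eq:young} as follows.
\begin{enumerate}[label=(\roman*)]
\item The augmentation function becomes $\alpha(t,u)$, where $u\in[0,1]$ is a quantile level, or \emph{rank}, of the score (Theorem~\ref{thm:main}). Functions that do not depend on $u$ give back \eqref{eq:young}.
\item The optimized bound is attained by a model with the same score distributions. Under monotone likelihood ratio it is the Bayes risk of the given model (Theorem~\ref{thm:opt}).
\item If the standardized score is within Wasserstein distance $\varepsilon$ of normality, then lower bounds for the Gaussian shift experiment, under any bowl-shaped loss with values in $[0,1]$, carry over at a cost of $\sqrt{\pi/2}\,\varepsilon$ (Theorem~\ref{thm:gauss}).
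\item The factors $1.69$ and $1.37$ for H\"older estimation become $1.17$ and $1.16$, for every error density with finite Fisher information (Theorem~\ref{thm:holder}).
\end{enumerate}

Inequality \eqref{eq:young} is a weighted van Trees bound with weight $\alpha/\mu$. Related bounds appear in \citet{borovkov}, \citet{bmz}, \citet{browngajek}, \citet{brownlow}, \citet{gill} and \citet{benhaim}. Weights or test functions that depend on the observation can reach the Bayes risk \citep{bmz,weinstein}, but evaluating those bounds requires the whole likelihood. Ours requires only the univariate law of $\rho_t$ at each $t$, which is also the input to the $L_p$ bound of \citet[Theorem~5]{young}. It is not obtained by inserting the rank of the score into such a weight, since under \ref{M} that rank need not even be continuous in $t$.

Our method draws on the theory of monotone experiments. The rearrangement of estimators goes back to \citet{karlin}; see also \citet{bcs}. Comparison of experiments through monotone decision problems is due to \citet{lehmann}. Local comparison through the maximal slope of a power function, our $\kappa_t$ below, is developed by \citet{torgersen}. The extremal model in Theorem~\ref{thm:opt} belongs to this circle of ideas, and we claim no priority for describing a monotone experiment by its slopes. Integrating a slope bound along a path is also the mechanism of group privacy in \citet{dong}. Our contributions are the inequality, the identification of its optimum, the quantitative Gaussian comparison and the regression constants.

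Section~\ref{sec:main} states the inequality and its consequences. Section~\ref{sec:minimax} treats H\"older estimation, and Section~\ref{sec:general} vector parameters and irregular functionals. All proofs are in the appendix.

\section{The rank-augmented van Trees inequality}\label{sec:main}

Under \ref{M} the score has mean zero and finite variance for almost every $t$. For such $t$, let $r_t:(0,1)\to\R$ be the left-continuous quantile function of $\rho_t$ under $P_t$, and put $r_t=0$ for the remaining $t$. Define
\[
\kappa_t(u):=-\int_0^ur_t(v)\,dv,\qquad u\in[0,1].
\]
This function is concave and non-negative, and vanishes at $0$ and $1$. For a normal score it equals $\sqrt{\cI(t)}\,\varphi(\Phi^{-1}(u))$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function.

Let $\cA$ be the class of functions $\alpha:T\times[0,1]\to[0,\infty)$ with $\alpha(t_1,\cdot)=\alpha(t_2,\cdot)=0$ such that, for some $g\in L^1(T)$ and $C<\infty$,
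\[
|\alpha(t,u)-\alpha(t',u')|\le\int_t^{t'}g+C|u-u'|\qquad\text{for all } t\le t'\text{ and all }u,u'.
\]
For $\alpha\in\cA$ put
\begin{equation}\label{eq:D}
D\alpha:=\partial_t\alpha-\partial_u(\kappa_t\alpha)=\partial_t\alpha+r_t\,\alpha-\kappa_t\,\partial_u\alpha .
\end{equation}
Unlabelled double integrals are over $T\times[0,1]$, and suprema over $\cA$ exclude $\alpha=0$.

\begin{theorem}[Rank-augmented van Trees inequality]\label{thm:main}
Assume \ref{M}. For every probability density $\mu$ on $T$, every $\alpha\in\cA$ and every measurable $\hat t:\cX\to\R$,
\begin{equation}\label{eq:main}
\int_T\E_t(\hat t-t)^2\,\mu(t)\,dt\ \ge\ \frac{(\iint\alpha)^2}{\iint(D\alpha)^2/\mu}.
\end{equation}
\end{theorem}

If $\alpha$ does not depend on $u$, then $\int_0^1(D\alpha)^2du=(\alpha')^2+\cI\alpha^2$ and we obtain \eqref{eq:young}. The restriction $\alpha\ge0$ costs nothing there, because replacing $\alpha$ by $|\alpha|$ can only improve \eqref{eq:young}. The prior may be eliminated to give a bound on the worst-case risk.

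\begin{theorem}\label{thm:worst}
Under \ref{M}, every estimator satisfies
\begin{equation}\label{eq:worst}
\sup_{t\in T}\E_t(\hat t-t)^2\ \ge\ \sup_{\alpha\in\cA}\Biggl(\frac{\iint\alpha}{\int_T\|D\alpha(t,\cdot)\|_{L^2(0,1)}\,dt}\Biggr)^2 .
\end{equation}
\end{theorem}

Neither bound can be improved without more knowledge of the model. Write $B(\mu)$ for the supremum over $\cA$ of the right side of \eqref{eq:main}.

\begin{theorem}[Optimality and exactness]\label{thm:opt}
Assume \ref{M}. There is a model $(P_t^*)_{t\in T}$ satisfying \ref{M}, whose score has the same law as $\rho_t$ for almost every $t$, such that:
\begin{enumerate}[label=(\roman*)]
\item $B(\mu)$ is the Bayes risk in $(P^*_t)$ for every prior density $\mu$ that is bounded away from zero on compact subsets of $(t_1,t_2)$;
\item the right side of \eqref{eq:worst} is the minimax risk in $(P_t^*)$.
\end{enumerate}
Suppose in addition that there is a real statistic $Y$ such that, for almost every $t$, the score $\rho_t$ is $P_t$-almost surely a non-decreasing function of $Y$. Then (i) and (ii) hold with $P_t^*=P_t$.
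\end{theorem}

The two models have the same Fisher information. Hence $B(\mu)$ is at least as large as any lower bound that is valid under \ref{M} and depends on the model only through $\cI$. The additional condition is the differential form of monotone likelihood ratio. It holds for samples of any size from a one-parameter exponential family with increasing natural parameter, and for one observation from a log-concave location family.

Suppose now that the scores are normal, as they are along any regular path, straight or curved, in a Gaussian white noise model. By Theorem~\ref{thm:opt}, the bound \eqref{eq:worst} is then the minimax risk for one observation from $N(\int_{t_1}^t\sqrt\cI,1)$. The following two explicit bounds are convenient.

\begin{example}[Two nodes]\label{ex:two}
Let $T=[-1,1]$ and $\rho_t\sim N(0,\cI)$ with $\cI$ constant. Then
\[
\sup_{t\in T}\E_t(\hat t-t)^2\ \ge\ \sup_{0\le w<1}\sqrt{1-w^2}\,\exp\Bigl(-\frac{\cI}{1+w}\Bigr).
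\]
\end{example}

For $\cI=1$, the choice $w=3/8$ gives more than $0.447$. This is close to the true value $0.450$ and well above the ceiling \eqref{eq:binary}.

\begin{example}[Several nodes]\label{ex:many}
Let $\rho_t\sim N(0,\cI(t))$. Take $\theta_0<\dots<\theta_k$ in $T$ and reals $s_j$ with $s_j-s_{j-1}\ge\int_{\theta_{j-1}}^{\theta_j}\sqrt\cI$. Give the edge $[\theta_{j-1},\theta_j]$ a weight $c_j>0$ and a centre $m_j\in\R$, and set $c_0=c_{k+1}=0$. For $w\in[0,1)$ define
\begin{gather*}
K(x,x'):=\frac1{\sqrt{1-w^2}}\exp\Bigl\{\frac{(x+x')^2}{4(1+w)}-\frac{(x-x')^2}{4(1-w)}\Bigr\},\\
N_j^2:=c_j^2K(x_j,x_j)-2c_jc_{j+1}K(x_j,x_j')+c_{j+1}^2K(x_j',x_j'),
\end{gather*}
where $x_j=m_j-s_j$, $x'_j=m_{j+1}-s_j$, and terms with a zero weight are omitted. Then
\begin{equation}\label{eq:many}
\max_j\E_{\theta_j}(\hat t-\theta_j)^2\ \ge\ \Biggl(\frac{\sum_{j=1}^kc_j(\theta_j-\theta_{j-1})}{\sum_{j=0}^kN_j}\Biggr)^2 .
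\end{equation}
\end{example}

\subsection{Other loss functions and approximately normal scores}

The next result contains Theorem~5 of \citet{young}, which is the case where $\alpha$ does not depend on $u$.

\begin{theorem}\label{thm:lq}
Assume \ref{M}, and let $q,q^*>1$ satisfy $1/q+1/q^*=1$. Then every estimator satisfies
\[
\sup_{t\in T}\E_t|\hat t-t|^q\ \ge\ \sup_{\alpha\in\cA}\Biggl(\frac{\iint\alpha}{\int_T\|D\alpha(t,\cdot)\|_{L^{q^*}(0,1)}\,dt}\Biggr)^q .
\]
\end{theorem}

In applications the score is often only approximately normal. Let $W_1$ denote the $1$-Wasserstein distance and let $Z\sim N(0,1)$. Call $\ell:T\to[0,\infty)$ \emph{bowl-shaped about $t$} if it is non-increasing on $[t_1,t]$ and non-decreasing on $[t,t_2]$. Neither convexity nor symmetry is required.

\begin{theorem}[Gaussian comparison]\label{thm:gauss}
Assume \ref{M}. Let $s:T\to\R$ be absolutely continuous with $s'\ge\sqrt\cI$ almost everywhere. Suppose that $W_1(\rho_t/\sqrt{\cI(t)},Z)\le\varepsilon$ for almost every $t$ with $\cI(t)>0$, and that $\eta:=\sqrt{\pi/2}\,\varepsilon\in(0,1)$. For every estimator $\hat t:\cX\to T$ there is a non-decreasing $\delta:\R\to T$ such that
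\begin{equation}\label{eq:gauss}
\E_t\,\ell(\hat t)\ \ge\ \E\,\ell\bigl(\delta(s(t)+Z)\bigr)-\eta
\end{equation}
for all $t\in T$ and all $\ell:T\to[0,1]$ that are bowl-shaped about $t$. If $s(t)=\sqrt J\,t$ for a constant $J>0$, then also, for all $t\in T$,
\begin{equation}\label{eq:gauss2}
\E_t(\hat t-t)^2\ \ge\ \E\bigl(\delta(s(t)+Z)-t\bigr)^2-\frac{8\eta\log(e/\eta)}{J}.
\end{equation}
\end{theorem}

These inequalities hold at every $t$, so they can be integrated against any prior, including a discrete one. Their error terms do not depend on the length of $T$. For independent observations with scores $\rho_{t,i}$, the mean central limit theorem of \citet{goldstein} states that
\[
W_1\bigl(\rho_t/\sqrt{\cI(t)},Z\bigr)\le\cI(t)^{-3/2}\sum_i\E_t|\rho_{t,i}|^3 .
\]
For $n$ i.i.d.\ observations whose standardized score has third absolute moment at most $m_3$, the error in \eqref{eq:gauss} is therefore at most $1.26\,m_3/\sqrt n$. No second derivative of the likelihood is needed, nor any continuity of the score in $t$. The order $n^{-1/2}$ cannot be improved (Appendix~\ref{app:gauss}).

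\section{Applications to minimax function estimation}\label{sec:minimax}

Fix $x_0\in\R^d$, $L>0$ and $\beta\in(0,2]$. Following \citet{young}, let $\cH(\beta,L)$ be the H\"older class at the point $x_0$. For $\beta\le1$ it consists of the functions with $|f(x)-f(x_0)|\le L\|x-x_0\|_2^\beta$ for all $x$. For $\beta>1$ it consists of the differentiable functions with $\|\nabla f(x)-\nabla f(x_0)\|_2\le L\|x-x_0\|_2^{\beta-1}$ for all $x$. We observe $n$ i.i.d.\ pairs with
\[
Y_i=f(X_i)+\xi_i .
\]
The covariates have a density $p_X$ that is continuous and positive at $x_0$. The errors are independent of the covariates, and have an absolutely continuous density $p_\xi$ with Fisher information $1/\sigma^2<\infty$; an example is $N(0,\sigma^2)$. Define
\begin{gather*}
\cR_n:=\inf_{\hat f}\sup_{f\in\cH(\beta,L)}\E_f\bigl(\hat f(x_0)-f(x_0)\bigr)^2,\qquad a:=\frac{2\beta}{2\beta+d},\\
\cR_n^{\rm lin}:=\biggl(\frac{d^d(\beta+d)^{2\beta}\Gamma^{2\beta}(1+d/2)}{\pi^{\beta d}\beta^{2\beta}(2\beta+d)^d(1\vee\beta)^{2d}}\biggr)^{1/(2\beta+d)}\biggl(\frac{L^{d/\beta}\sigma^2}{p_X(x_0)\,n}\biggr)^{a}.
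\end{gather*}
For normal errors $\cR_n^{\rm lin}$ is the linear benchmark, which is the asymptotic upper bound in Theorem~6 of \citet{young}. We improve the lower bound in that theorem.

\begin{theorem}[Pointwise H\"older function estimation]\label{thm:holder}
For all $\beta\in(0,2]$ and $d\in\N$,
\[
\liminf_{n\to\infty}\frac{\cR_n}{\cR_n^{\rm lin}}\ \ge\ \max\Bigl\{\frac1{1.17},\,A(a)\Bigr\},\qquad
A(a):=\frac{e^{-a}(1+2a)^{a+1/2}}{(1+a)^{1+a}(1-a)^{1-a}} .
\]
The constant $1.17$ may be replaced by $1.16$ when $(\beta,d)=(2,1)$, and by $1.15$ when $\beta=d$. As $d\to\infty$ we have $A(a)=1-\frac23a^3+O(a^4)$.
\end{theorem}

The best earlier bounds known to us come from the hardest one-dimensional subfamilies of \citet{donoho}, which are line segments in the function class. They give a factor of at most $1.25$ for normal errors. The case $(\beta,d)=(2,1)$ is nearly the worst for that method. There it yields the minimax efficiency of $89.6\%$, in root mean squared error, that \citet{fan} established for local linear regression. Theorem~\ref{thm:holder} raises this figure to $1.16^{-1/2}>92.8\%$.

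The bound $A(a)$ comes from a segment, and serves as a closed form for small $a$. The gain over segments comes from bending the path. A segment scales the bump $(h-\|z\|_2^\beta)_+$ by a factor in $[-1,1]$, and then meets the boundary of the class. We continue from its ends towards taller and wider bumps. The resulting submodel is no longer a one-dimensional shift experiment, even in the limit. Its scores are still asymptotically normal, and this is all that Theorem~\ref{thm:gauss} requires.

\section{Rank augmentation of the generalized van Trees inequality}\label{sec:general}

Let $T\subset\R^k$ be open. Assume that there is a jointly measurable score $\rho_t:\cX\to\R^k$, with $\E_t\|\rho_t\|_2^2$ locally integrable, such that $t\mapsto P_t(E)$ has weak gradient $\E_t[\ind_E\rho_t]$ for every event $E$. For $v\in\R^k$, let $\kappa_t(u;v)$ be the function $\kappa_t(u)$ built from the law of $v^\top\rho_t$. The augmentation function is now a vector field, whose direction may vary with the rank.

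\begin{theorem}\label{thm:general}
Let $\alpha:T\times[0,1]\to\R^k$ be continuously differentiable and vanish for $t$ outside a compact subset of $T$. Put
\[
\bar\alpha(t):=\int_0^1\alpha(t,u)\,du,\qquad D\alpha:=\dv_t\alpha-\frac{\partial}{\partial u}\bigl[\kappa_t(u;\alpha(t,u))\bigr].
\]
For every prior density $\mu$, every locally bounded measurable $\psi:T\to\R$ and every estimator $\hat\psi$,
\[
\int_T\E_t\bigl(\hat\psi-\psi(t)\bigr)^2\mu(t)\,dt\ \ge\ \frac{\bigl(-\int_T\psi\,\dv\bar\alpha\bigr)_+^2}{\iint(D\alpha)^2/\mu}.
\]
\end{theorem}

If $\alpha$ does not depend on $u$, the denominator is $\int_T\{\alpha^\top\cI\alpha+(\dv\alpha)^2\}/\mu$, as in \citet{gill}. The approximation function $\phi$ of \citet{takatsu} is not needed. Indeed $\int_0^1D\alpha\,du=\dv\bar\alpha$, so for every weakly differentiable $\phi$,
\[
-\int_T\psi\,\dv\bar\alpha\ \ge\ \int_T\nabla\phi^\top\bar\alpha-\|\psi-\phi\|_{L^2(\mu)}\Bigl(\iint(D\alpha)^2/\mu\Bigr)^{1/2}.
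\]
Taking $\alpha(t,u)=\alpha_0(t)v$ and optimizing over $v$ gives Theorem~8 of \citet{young} for real functionals and smooth, compactly supported $\alpha_0$.

\section{Discussion}

Letting the augmentation function depend on the rank of the score gives the best lower bound on squared risk that the score distributions of a one-parameter model can supply. Its use in nonparametric problems requires a path through the model and a central limit theorem for the score along that path. Two questions remain open. We do not determine the exact constant for H\"older estimation at fixed $(\beta,d)$, and our path and weights were chosen to keep the verification short. We also do not know whether Theorem~\ref{thm:general} is optimal for vector parameters in the sense of Theorem~\ref{thm:opt}.

\begin{thebibliography}{99}
\small
\bibitem[Ben-Haim and Eldar(2009)]{benhaim} Ben-Haim, Z. and Eldar, Y. C. (2009). A lower bound on the Bayesian MSE based on the optimal bias function. \emph{IEEE Trans. Inform. Theory}, 55:5179--5196.
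\bibitem[Bobrovsky et~al.(1987)]{bmz} Bobrovsky, B. Z., Mayer-Wolf, E. and Zakai, M. (1987). Some classes of global Cram\'er--Rao bounds. \emph{Ann. Statist.}, 15:1421--1438.
\bibitem[Borovkov and Sakhanenko(1980)]{borovkov} Borovkov, A. A. and Sakhanenko, A. I. (1980). On estimates of the expected quadratic risk. \emph{Probab. Math. Statist.}, 1:185--195.
\bibitem[Brown et~al.(1976)]{bcs} Brown, L. D., Cohen, A. and Strawderman, W. E. (1976). A complete class theorem for strict monotone likelihood ratio with applications. \emph{Ann. Statist.}, 4:712--722.
\bibitem[Brown and Gajek(1990)]{browngajek} Brown, L. D. and Gajek, L. (1990). Information inequalities for the Bayes risk. \emph{Ann. Statist.}, 18:1578--1594.
\bibitem[Brown and Low(1991)]{brownlow} Brown, L. D. and Low, M. G. (1991). Information inequality bounds on the minimax risk (with an application to nonparametric regression). \emph{Ann. Statist.}, 19:329--337.
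\bibitem[Casella and Strawderman(1981)]{casella} Casella, G. and Strawderman, W. E. (1981). Estimating a bounded normal mean. \emph{Ann. Statist.}, 9:870--878.
\bibitem[Dong et~al.(2022)]{dong} Dong, J., Roth, A. and Su, W. J. (2022). Gaussian differential privacy. \emph{J. R. Stat. Soc. B}, 84:3--37.
\bibitem[Donoho and Liu(1991)]{donoho} Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. \emph{Ann. Statist.}, 19:668--701.
\bibitem[Fan(1993)]{fan} Fan, J. (1993). Local linear regression smoothers and their minimax efficiencies. \emph{Ann. Statist.}, 21:196--216.
\bibitem[Gill and Levit(1995)]{gill} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79.
\bibitem[Goldstein(2010)]{goldstein} Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. \emph{Ann. Probab.}, 38:1672--1689.
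\bibitem[Karlin and Rubin(1956)]{karlin} Karlin, S. and Rubin, H. (1956). The theory of decision procedures for distributions with monotone likelihood ratio. \emph{Ann. Math. Statist.}, 27:272--299.
\bibitem[Lehmann(1988)]{lehmann} Lehmann, E. L. (1988). Comparing location experiments. \emph{Ann. Statist.}, 16:521--533.
\bibitem[Takatsu and Kuchibhotla(2024)]{takatsu} Takatsu, K. and Kuchibhotla, A. K. (2024). Generalized van Trees inequality: local minimax bounds for non-smooth functionals and irregular statistical models. arXiv:2405.06437.
\bibitem[Torgersen(1991)]{torgersen} Torgersen, E. (1991). \emph{Comparison of Statistical Experiments}. Cambridge University Press.
\bibitem[van Trees(1968)]{vantrees} van Trees, H. L. (1968). \emph{Detection, Estimation, and Modulation Theory, Part I}. Wiley.
\bibitem[Weinstein and Weiss(1988)]{weinstein} Weinstein, E. and Weiss, A. J. (1988). A general class of lower bounds in parameter estimation. \emph{IEEE Trans. Inform. Theory}, 34:338--342.
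\bibitem[Young(2026)]{young} Young, E. H. (2026). The augmented van Trees inequality. arXiv:2603.04686.
\bibitem[Young et~al.(2026)]{outrigger} Young, E. H., Shah, R. D. and Samworth, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.
\end{thebibliography}

\appendix
\section{Proofs of results}

\subsection{Proofs of Theorems~\ref{thm:main}, \ref{thm:worst} and~\ref{thm:lq}}

A non-negative absolutely continuous function has derivative zero almost everywhere on its zero set. Hence $\partial_tp=\rho_tp$ almost everywhere, and $\int_T\int|\partial_tp|\,d\nu\,dt\le\int_T\sqrt\cI<\infty$. By Fubini's theorem, for measurable $\phi:\cX\to[0,1]$ the map $t\mapsto\E_t\phi$ is absolutely continuous with derivative $\E_t[\phi\rho_t]$. The choice $\phi=1$ shows that $\E_t\rho_t=0$ for almost every $t$. Moreover,
\begin{equation}\label{eq:NP}
\frac{d}{dt}\E_t\phi\ \ge\ -\kappa_t(\E_t\phi)\qquad\text{for almost every }t.
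\end{equation}
This is the Neyman--Pearson argument. If $u=\E_t\phi\in(0,1)$ and $c=r_t(u)$, then $\E_t[\phi(\rho_t-c)]\ge-\E_t(c-\rho_t)_+=\int_0^u(r_t-c)$; the cases $u\in\{0,1\}$ are trivial. Equality holds whenever, for some $c$, we have $\phi=1$ on $\{\rho_t<c\}$ and $\phi=0$ on $\{\rho_t>c\}$. Monotonicity of $r_t$ and the Cauchy--Schwarz inequality also give
\begin{equation}\label{eq:size}
|r_t(u)|\le\sqrt{\frac{\cI(t)}{u\wedge(1-u)}},\qquad \kappa_t(u)\le\sqrt{\cI(t)\,\{u\wedge(1-u)\}} .
\end{equation}

\begin{lemma}\label{lem:key}
Let $\hat t$ take values in $T$, and let $Q_t$ be its quantile function under $P_t$. For every $\alpha\in\cA$,
\[
\iint t\,D\alpha=-\iint\alpha,\qquad\iint Q_t(u)\,D\alpha(t,u)\ \ge\ 0 .
\]
\end{lemma}

\begin{proof}
Since $\kappa_t(0)=\kappa_t(1)=0$, we have $\int_0^1D\alpha\,du=\frac d{dt}\int_0^1\alpha\,du$. This gives $\iint D\alpha=0$ and, after integration by parts, the first identity.

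For the inequality, suppose first that $\alpha$ is continuously differentiable. Put $F_t(y):=P_t(\hat t\le y)$ and $G(t,u):=\int_0^u\alpha(t,v)\,dv$. Fix $y$. By \eqref{eq:NP}, and because $\alpha\ge0$, for almost every $t$,
\begin{equation}\label{eq:level}
\int_0^{F_t(y)}D\alpha\,du=(\partial_tG)(t,F_t(y))-\kappa_t(F_t(y))\,\alpha(t,F_t(y))\ \le\ \frac d{dt}\,G(t,F_t(y)).
\end{equation}
The right side integrates to zero over $T$. Since $Q_t(u)=t_2-\int_T\ind\{u\le F_t(y)\}\,dy$, Fubini's theorem gives
\[
\iint Q_t\,D\alpha=-\int_T\int_T\int_0^{F_t(y)}D\alpha\,du\,dt\,dy\ \ge\ 0 .
\]

As $Q$ is bounded, it remains to approximate a general $D\alpha$ in $L^1$. The function $(\alpha-\epsilon)_+$ belongs to $\cA$ and vanishes near $t_1$ and $t_2$. The gradient of $\alpha$ is zero almost everywhere on $\{\alpha=0\}$, so $D(\alpha-\epsilon)_+\to D\alpha$ in $L^1$ as $\epsilon\downarrow0$. We may therefore assume that $\alpha$ vanishes near $t_1$ and $t_2$. Extend it by zero in $t$ and by its boundary values in $u$, and mollify. The mollifications $\alpha_j\ge0$ converge uniformly, $\partial_t\alpha_j$ converges in $L^1$, and $\partial_u\alpha_j$ converges boundedly almost everywhere. Since $r$ and $\kappa$ are integrable, $D\alpha_j\to D\alpha$ in $L^1$.
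\end{proof}

\begin{proof}[Proofs of Theorems~\ref{thm:main}, \ref{thm:worst} and~\ref{thm:lq}]
Projecting $\hat t$ onto $T$ does not increase its error, so assume that $\hat t\in T$. Lemma~\ref{lem:key} and H\"older's inequality in $u$ give
\[
\iint\alpha\le\iint(Q_t(u)-t)\,D\alpha\le\int_T\bigl(\E_t|\hat t-t|^q\bigr)^{1/q}\,\|D\alpha(t,\cdot)\|_{L^{q^*}(0,1)}\,dt .
\]
Bounding the risk by its supremum proves Theorems~\ref{thm:worst} and~\ref{thm:lq}. For Theorem~\ref{thm:main}, take $q=2$ and apply the Cauchy--Schwarz inequality in $t$ with weight $\mu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

\begin{proof}
\emph{Step 1: construction of $P_t^*$.} Consider the equation
\begin{equation}\label{eq:ode}
\dot u=-\kappa_t(u),\qquad (t,u)\in T\times(0,1).
\end{equation}
By \eqref{eq:size}, the right side is locally Lipschitz in $u$, with a constant that is integrable in $t$. By Carath\'eodory's theorem, exactly one maximal solution passes through each point. We call it a \emph{characteristic}. Its lifetime is a relatively open interval of $T$, and it tends to $0$ or $1$ at any endpoint not contained in its lifetime.

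Fix a dense sequence $(\tau_j)$ in $T$, and let $U_t(j,v)$ be the value at time $t$ of the characteristic through $(\tau_j,v)$. For fixed $j$ this is defined on a relatively open set of pairs $(t,v)$. By Gronwall's inequality it is strictly increasing and locally bi-Lipschitz in $v$. For two solutions $\tilde U<U$, the time derivative of $\log(U-\tilde U)$ is the average of $r_t$ over $[\tilde U,U]$. By left-continuity of $r_t$ and dominated convergence, the left derivative of $U_t(j,v)$ in $v$ is
\begin{equation}\label{eq:pstar}
p^*((j,v),t):=\exp\int_{\tau_j}^tr_\tau\bigl(U_\tau(j,v)\bigr)\,d\tau .
\end{equation}
Set $p^*=0$ outside the lifetime.

Label each characteristic by $y=(j,v)$, where $j$ is the first index with $\tau_j$ in its lifetime and $v$ is its value at $\tau_j$. The labels form a Borel subset of $\N\times(0,1)$, which we equip with counting measure times Lebesgue measure. For each $t$, the map $y\mapsto U_t(y)$ is a bijection from the labels alive at time $t$ onto $(0,1)$. By change of variables, $p^*(\cdot,t)$ is the density of a probability measure $P_t^*$, under which $U_t$ is uniform. Equivalently, $P_t^*$ is the law of the label of the characteristic through $(t,U)$, where $U$ is uniform on $(0,1)$.

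\emph{Step 2: $(P_t^*)$ satisfies \ref{M}.} We must check absolute continuity across the ends of a lifetime. Take a smooth $\chi_\epsilon:[0,1]\to[0,1]$ supported in $[\epsilon,1-\epsilon]$, equal to $1$ on $[2\epsilon,1-2\epsilon]$, with $|\chi_\epsilon'|\le2/\epsilon$. The function $p_\epsilon(y,t):=\chi_\epsilon(U_t(y))\,p^*(y,t)$, taken to be zero outside the lifetime, is absolutely continuous on $T$ and tends to $p^*$ pointwise. By \eqref{eq:size},
\[
\int_T\int\bigl|\partial_tp_\epsilon-r_t(U_t)\,p^*\bigr|\,dy\,dt=\iint\bigl|(\chi_\epsilon-1)r_t-\kappa_t\chi_\epsilon'\bigr|\le8\sqrt\epsilon\int_T\sqrt\cI .
\]
Along a subsequence, $\partial_tp_\epsilon(y,\cdot)$ therefore converges in $L^1(T)$ for almost every $y$. For those $y$, the function $p^*(y,\cdot)$ is absolutely continuous with derivative $r_t(U_t)p^*$. The score is thus $r_t(U_t)$, which has the law of $\rho_t$. By Theorem~\ref{thm:main}, the Bayes risk $R^*(\mu)$ in $(P_t^*)$ is at least $B(\mu)$.

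\emph{Step 3: $B(\mu)\ge R^*(\mu)$.} Work in $L^2(\mu(t)\,dt\,du)$. Let $\mathcal Z$ be the closure of the convex cone of those $D\alpha/\mu$, $\alpha\in\cA$, that belong to this space. Let $\zeta$ be the projection of the function $-t$ onto $\mathcal Z$, and put $Q:=t+\zeta$. Then $\langle-t,\zeta\rangle=\|\zeta\|^2$, and $\langle Q,z\rangle\ge0$ for all $z\in\mathcal Z$. Since $\langle-t,D\alpha/\mu\rangle=\iint\alpha$, approximating $\zeta$ from the cone gives
\begin{equation}\label{eq:proj}
B(\mu)\ge\|\zeta\|^2=\|Q-t\|^2 .
\end{equation}

We claim that $Q$ is non-increasing along almost every characteristic. Fix $j$ and drop it from the notation. Take a rectangle $I\times V$ of compact intervals in the domain of $(t,v)\mapsto U_t(v)$, with $I\subset(t_1,t_2)$. Let $f\ge0$ belong to the Sobolev space $H_0^1(I)$, and let $b\ge0$ be Lipschitz on $V$ and vanish at its endpoints. For $t\in I$, define $\tilde b(t,U_t(v)):=b(v)$ for $v\in V$, and $\tilde b:=0$ elsewhere.

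The function $\tilde b$ is Lipschitz in $u$, uniformly in $t$, and constant along characteristics, whose speed is at most $\sqrt{\cI(t)}$. It is therefore jointly Lipschitz after the time change $t\mapsto\int_{t_1}^t(1+\sqrt\cI)$. The flow preserves null sets, so Rademacher's theorem and the chain rule give $\partial_t\tilde b-\kappa_t\partial_u\tilde b=0$ almost everywhere. Hence $\alpha:=f\tilde b$, extended by zero, belongs to $\cA$. It satisfies $D\alpha=(f'+r_tf)\tilde b$ and $\iint(D\alpha)^2/\mu<\infty$. Changing variables by \eqref{eq:pstar},
\[
0\le\iint Q\,D\alpha=\int_Vb(v)\int_IQ(t,U_t(v))\,\partial_t\bigl\{f(t)p^*(v,t)\bigr\}\,dt\,dv .
\]
For almost every $v$, the function $Q(\cdot,U_\cdot(v))$ is in $L^2(I)$, and the inner integral is non-negative for all $f$ in a countable dense subset of the non-negative cone of $H_0^1(I)$. By continuity this holds for all $f$ in that cone. Both $p^*(v,\cdot)$ and its reciprocal are in $H^1(I)$ by \eqref{eq:size}, so $fp^*(v,\cdot)$ ranges over the same cone. Thus $Q(\cdot,U_\cdot(v))$ has a non-positive distributional derivative in the interior of $I$. A countable covering by such rectangles, for each $j$, proves the claim, up to modification on null sets of times.

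Now let $\theta\sim\mu$ and $Y^*\mid\theta\sim P_\theta^*$. The pair $(\theta,U_\theta(Y^*))$ has law $\mu(t)\,dt\,du$. Given $Y^*$, the variable $\tilde Q:=Q(\theta,U_\theta(Y^*))$ is almost surely a non-increasing function of $\theta$, so its conditional covariance with $\theta$ is non-positive. Therefore
\[
\|Q-t\|^2=\E(\tilde Q-\theta)^2\ge\E\Var(\tilde Q-\theta\mid Y^*)\ge\E\Var(\theta\mid Y^*)=R^*(\mu).
\]
With \eqref{eq:proj} and Step 2, this proves (i).

\emph{Step 4: the minimax risk.} By the Cauchy--Schwarz inequality, the right side of \eqref{eq:worst} is at least $B(\mu)=R^*(\mu)$ for every $\mu$ as in (i). These priors are weakly dense among all priors on $T$. The risk functions of $T$-valued estimators are equicontinuous, because $t\mapsto P^*_t$ is continuous in total variation. So $\sup_\mu R^*(\mu)$ is the supremum of the Bayes risk over all priors, which is the minimax risk by the minimax theorem for compact parameter and action spaces. Theorem~\ref{thm:worst} gives the reverse inequality, and (ii) follows.

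\emph{Step 5: monotone models.} Suppose that $\rho_t$ is a non-decreasing function of $Y$. For $z\in\R$ and $w\in[0,1]$, put $V_t(z,w):=P_t(Y<z)+wP_t(Y=z)$. By the equality case of \eqref{eq:NP}, the function $t\mapsto V_t(z,w)$ is non-increasing and satisfies $\dot V=-\kappa_t(V)$. Its restriction to the times at which it lies in $(0,1)$, if there are any, is therefore a single characteristic.

Let $W$ be uniform and independent of the data. Under $P_t$ the variable $V_t(Y,W)$ is uniform. Hence the label of the characteristic $V_\cdot(Y,W)$ is a randomized statistic with law $P_t^*$ for every $t$. Randomization does not reduce squared risk, so the Bayes and minimax risks in $(P_t)$ are at most those in $(P_t^*)$. Theorems~\ref{thm:main} and~\ref{thm:worst} give the reverse inequalities.
\end{proof}

\subsection{Proofs of the results of Examples~\ref{ex:two} and~\ref{ex:many}}\label{app:ex}

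\begin{proof}
Consider first the experiment with one observation from $N(s_j,1)$ under $\theta_j$, and an estimator $\delta$ with values in $[\theta_0,\theta_k]$. We use test functions of the kind in \citet{weinstein}. Let $\phi_j$ be $c_j$ times the $N(m_j,1-w)$ density, with $\phi_0=\phi_{k+1}=0$. The differences $\phi_{j+1}-\phi_j$ sum to zero, so
\[
\sum_{j=1}^kc_j(\theta_j-\theta_{j-1})=\sum_{j=0}^k\int(\delta-\theta_j)(\phi_{j+1}-\phi_j)\le\sum_{j=0}^k\bigl\{\E(\delta(s_j+Z)-\theta_j)^2\bigr\}^{1/2}\biggl\{\int\frac{(\phi_{j+1}-\phi_j)^2}{\varphi(\cdot-s_j)}\biggr\}^{1/2}.
\]
Completing the square shows that the product of the $N(x,1-w)$ and $N(x',1-w)$ densities, divided by $\varphi$, has integral $K(x,x')$. The last factor is therefore $N_j$, and \eqref{eq:many} holds in this experiment.

For a general model with normal scores, choose $s$ on $[\theta_0,\theta_k]$ with $s(\theta_j)=s_j$ and $s'\ge\sqrt\cI$. Apply \eqref{eq:gauss}, which is proved independently below, to rescaled squared error and let $\varepsilon\downarrow0$. Example~\ref{ex:two} is the case $k=1$, $\theta_1=-\theta_0=1$, $s_1=-s_0=\sqrt\cI$ and $m_1=0$.
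\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

\begin{proof}
We compare the model with a truncated normal location family. Write $\kappa^\Phi:=\varphi\circ\Phi^{-1}$. The function $r_t/\sqrt{\cI(t)}-\Phi^{-1}$ has integral zero and $L^1$ norm at most $\varepsilon$. Hence $\kappa_t\le s'(t)(\kappa^\Phi+\varepsilon/2)$ for almost every $t$.

Choose $M$ with $\P(|Z|>M)=\eta$. Let $\tilde Z$ have the law of $Z$ given $|Z|\le M$, with distribution function $G$. Then $G^{-1}:[0,1]\to[-M,M]$ is continuously differentiable. By concavity of $\kappa^\Phi$,
\[
\frac1{(G^{-1})'(u)}=\frac{\kappa^\Phi\bigl((1-\eta)u+\eta/2\bigr)}{1-\eta}\ \ge\ \kappa^\Phi(u)+\frac{\eta}{\sqrt{2\pi}}=\kappa^\Phi(u)+\frac\varepsilon2 .
\]
Let $F_t(y):=P_t(\hat t\le y)$. By \eqref{eq:NP}, the function
\[
C(t,y):=s(t)+G^{-1}(F_t(y))
\]
is non-decreasing in $t$, and it is clearly non-decreasing in $y$. Put $c(y):=C(y,y)$ and $\delta(x):=\inf\{y\in T:c(y)\ge x\}$, with $\inf\emptyset:=t_2$.

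Fix $t$ and write $\tilde\delta:=\delta(s(t)+\tilde Z)$. For $y\ge t$ we have $c(y)\ge C(t,y)$, so
\[
\P(\tilde\delta>y)\le\P\bigl(s(t)+\tilde Z>c(y)\bigr)\le1-F_t(y)=P_t(\hat t>y).
\]
For $y'<y\le t$ we have $c(y')\le C(t,y')$, so
\[
\P(\tilde\delta<y)\le\sup_{y'<y}\P\bigl(s(t)+\tilde Z\le c(y')\bigr)\le\sup_{y'<y}F_t(y')=P_t(\hat t<y).
\]
If $\ell$ is bowl-shaped about $t$, the identity $\ell(y)=\ell(y\vee t)+\ell(y\wedge t)-\ell(t)$ now gives $\E\ell(\tilde\delta)\le\E_t\ell(\hat t)$. Therefore
\[
\E\,\ell\bigl(\delta(s(t)+Z)\bigr)\le\E_t\ell(\hat t)+\E\bigl[\ell\bigl(\delta(s(t)+Z)\bigr)\ind_{\{|Z|>M\}}\bigr],
\]
and \eqref{eq:gauss} follows.

Since $|c-s|\le M$, the definition of $\delta$ gives $|s(\delta(s(t)+Z))-s(t)|\le M+|Z|$. For $s(t)=\sqrt J\,t$ and squared error, the last expectation is thus at most
\[
\frac4J\,\E\bigl[Z^2\ind_{\{|Z|>M\}}\bigr]\le\frac4J\int_0^\infty\min(\eta,e^{-x/2})\,dx=\frac{8\eta\log(e/\eta)}J .
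\]
This proves \eqref{eq:gauss2}.
\end{proof}

To see that the order $n^{-1/2}$ in \eqref{eq:gauss} is sharp, let $X_1,\dots,X_n$ be i.i.d.\ exponential with mean $e^t$, and take $T=[0,n^{-1/2}]$ and $s(t)=\sqrt n\,t$. Put $S:=\sqrt n\log\bar X$. The one-term Edgeworth expansion of $\bar X$ gives, for fixed $x$,
\[
P_t(S-s(t)\le x)=\Phi(x)+\frac{(x^2+2)\varphi(x)}{6\sqrt n}+O(n^{-1}).
\]
Test $t=0$ against $t=n^{-1/2}$, and weight the two error probabilities by $\varphi(0)$ and $\varphi(1)$. In the Gaussian experiment the weighted error is minimized by the threshold $1$. The test $\{S>1\}$ has a weighted error smaller than this minimum by $\varphi(0)\varphi(1)/(6\sqrt n)+O(n^{-1})$.

\subsection{Proof of Theorem~\ref{thm:holder}}

For $\theta\in\R$ let $g_\theta(z):=\operatorname{sgn}(\theta)(|\theta|-\|z\|_2^\beta)_+$, and normalize the $L^2(\R^d)$ norm by $\|g\|^2:=\int g^2/\int g_1^2$. Put $m:=2/a=2+d/\beta$ and $H(a):=a^a(1-a)^{1-a}$. For $0\le h\le h'$ we have $g_{h'}(z)-g_h(z)=\int_h^{h'}\ind\{\|z\|_2^\beta<y\}\,dy$. Squaring and integrating over $z$ gives
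\begin{gather}
\int g_1^2=\frac{\pi^{d/2}}{\Gamma(1+d/2)}\cdot\frac{2\beta^2}{(\beta+d)(2\beta+d)},\label{eq:g1}\\
\Psi(h,h'):=\|g_{h'}-g_h\|^2=m(m-1)\int_h^{h'}(h'-y)\,y^{m-2}\,dy=h'^m-h^m-mh^{m-1}(h'-h).\label{eq:Psi}
\end{gather}
We first reduce the problem to a finite Gaussian one, and then bound the lengths of the steps of our path.

\begin{lemma}\label{lem:reduce}
Let $\theta_0<\dots<\theta_k$ be non-zero, and suppose that $s_j-s_{j-1}\ge\|g_{\theta_j}-g_{\theta_{j-1}}\|$ for $1\le j\le k$. Then $H(a)\liminf_n\cR_n/\cR_n^{\rm lin}$ is at least the right side of \eqref{eq:many}, for every choice of $w$, weights and centres.
\end{lemma}

\begin{proof}
Fix $\gamma\in(0,1)$. For $\beta\le1$ put $\tilde g_j:=\gamma g_{\theta_j}$. For $\beta>1$ do the same, after replacing the function $y_+$ in the definition of $g_\theta$ by $(y+\epsilon)^2/(4\epsilon)$ on $[-\epsilon,\epsilon]$. This makes $\tilde g_j$ differentiable, with $\|\nabla\tilde g_j(z)\|_2\le\beta\|z\|_2^{\beta-1}$. For small $\epsilon$ we have, in both cases, $\tilde g_j(0)=\gamma\theta_j$ and $0<\|\tilde g_j-\tilde g_{j-1}\|<s_j-s_{j-1}$.

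On $T=[\theta_0,\theta_k]$, let $G_t$ and $s(t)$ be the piecewise linear interpolations of $\theta_j\mapsto\tilde g_j$ and $\theta_j\mapsto s_j$. Define $b_n$, $h_n$ and $f_t$ by
\[
b_n=\frac{Lh_n^\beta}{1\vee\beta},\qquad n\,b_n^2h_n^d\,p_X(x_0)\int g_1^2=\sigma^2,\qquad f_t(x):=b_nG_t\Bigl(\frac{x-x_0}{h_n}\Bigr).
\]
The class $\cH(\beta,L)$ is convex, so it contains every $f_t$. Also $f_t(x_0)=\gamma b_nt$, and \eqref{eq:g1} gives $\cR_n^{\rm lin}=H(a)b_n^2$.

This submodel satisfies \ref{M}. For $t\in(\theta_{j-1},\theta_j)$ its score is
\[
-b_n\sum_{i=1}^n\dot G\Bigl(\frac{X_i-x_0}{h_n}\Bigr)\frac{p_\xi'(\xi_i)}{p_\xi(\xi_i)},\qquad\dot G:=\frac{\tilde g_j-\tilde g_{j-1}}{\theta_j-\theta_{j-1}} .
\]
Its law depends on $t$ only through $j$. The summands are centred and independent, and the total variance tends to $\|\dot G\|^2\in(0,s'(t)^2)$. Lindeberg's condition holds because $b_n\to0$, $\dot G$ is bounded and $(p_\xi'/p_\xi)(\xi_1)$ is square integrable. Weak convergence with bounded variances implies convergence in $W_1$. So for large $n$ the hypotheses of Theorem~\ref{thm:gauss} hold with $\varepsilon=\varepsilon_n\to0$.

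Apply \eqref{eq:gauss} to the projection of $\hat f(x_0)/(\gamma b_n)$ onto $T$, with $\ell(y)=(y-t)^2/(\theta_k-\theta_0)^2$. This gives
\[
\liminf_n\frac{\cR_n}{\gamma^2b_n^2}\ \ge\ \inf_\delta\max_j\E\bigl(\delta(s_j+Z)-\theta_j\bigr)^2 .
\]
Use Appendix~\ref{app:ex} and let $\gamma\uparrow1$.
\end{proof}

\begin{lemma}\label{lem:steps}
Let $\Delta:=2a/(2-a)$. Then:
\begin{enumerate}[label=(\roman*)]
\item $\Psi(1,1.96)\le4$ for $a\in[0.65,2/3]$;
\item $\Psi(1,1+\Delta)\le4$ for $a\in[2/3,4/5]$;
\item $\Psi(1+\Delta,1+\Delta+\Delta')\le4$ if $\Delta'=0.74\Delta$ and $a\in[2/3,3/4]$, if $\Delta'=0.8\Delta$ and $a\in[3/4,4/5]$, or if $\Delta'=1.13$ and $a=4/5$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By the integral in \eqref{eq:Psi}, $\Psi(1,1.96)$ increases with $m$. At $m=40/13$ it is less than $3.98$.

(ii) With $x=a/2\in[1/3,2/5]$, the claim is
\[
\frac1x\log\frac{1+x}{1-x}\le\log\frac{7-5x}{1-x}.
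\]
The left side equals $2\sum_{j\ge0}x^{2j}/(2j+1)$, so its second derivative is at least $\frac43+\frac{24}5x^2\ge\frac{28}{15}$. The second derivative of the right side is $(1-x)^{-2}-(7/5-x)^{-2}$, which is increasing and hence at most $\frac{16}9$. The difference of the two sides is therefore convex. It vanishes at $x=1/3$, and it is negative at $x=2/5$ because $(7/3)^5<(25/3)^2$.

(iii) For $2\le m\le3$, Jensen's inequality in \eqref{eq:Psi} gives $\Psi(h,h+\Delta')\le\frac12m(m-1)\Delta'^2(h+\Delta'/3)^{m-2}$. Since $\Delta=2/(m-1)$, for $h=1+\Delta$ and $\Delta'=\gamma\Delta$ this bound equals
\[
\gamma^2\cdot\frac{2m}{m-1}\cdot\Bigl(1+\frac{2+2\gamma/3}{m-1}\Bigr)^{m-2}.
\]
The middle factor decreases with $m$. The last increases, because $(1+c/(m-1))^{m-1}$ and $(m-2)/(m-1)$ both increase for $c>0$. In the three cases the bound is thus at most
\[
0.74^2\cdot3.2\cdot2.247<3.94,\qquad0.8^2\cdot\tfrac{10}3\cdot2.52^{2/3}<3.96,\qquad\tfrac{15}8\cdot1.13^2\sqrt{2.71}<3.95 .\qedhere
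\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
Note that $0<a\le4/5$, and that $\|g_{\lambda^a}\|=\lambda$ for $\lambda>0$.

\emph{Two nodes.} Apply Lemma~\ref{lem:reduce} with nodes $\pm\lambda^a$, positions $s=\pm\lambda$ and centre $0$. The lower bound on $\liminf_n\cR_n/\cR^{\rm lin}_n$ is $\lambda^{2a}\sqrt{1-w^2}\,e^{-\lambda^2/(1+w)}/H(a)$. For $w=a/(1+a)$ and $\lambda^2=a(1+w)$ it equals $A(a)$. Differentiation shows that
\[
\log A(a)=\int_0^a\log\Bigl(1-\frac{2x^2}{1+x}\Bigr)dx .
\]
Thus $A$ is decreasing and has the stated expansion. Since $A(0.65)>0.859>1/1.17$, the theorem holds for $a\le0.65$.

\emph{Six nodes.} For larger $a$, take $w=1/3$ and the nodes
\[
\pm\lambda^a,\qquad\pm\lambda^a(1+\Delta_1),\qquad\pm\lambda^a(1+\Delta_1+\Delta_2),
\]
at positions $s=\pm\lambda,\pm3\lambda,\pm5\lambda$. We now index edges and nodes outwards from the middle. The middle edge has weight $1$ and centre $0$. The next two edges have weight $c_1$ and centres $\pm m_1$, and the outer two have weight $c_2$ and centres $\pm m_2$. When $c_2=0$, the outer nodes and edges are omitted. We use the following values.
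\begin{center}
\begin{tabular}{cc|ccccccc}
row&range of $a$&$\lambda$&$c_1$&$m_1$&$c_2$&$m_2$&$\Delta_1$&$\Delta_2$\\\hline
1&$[0.65,\,2/3]$&$0.9$&$0.16$&$2.15$&$0$&--&$0.96$&--\\
2&$[2/3,\,3/4]$&$0.9$&$0.24$&$2.05$&$0.03$&$4$&$2a/(2-a)$&$0.74\Delta_1$\\
3&$[3/4,\,4/5]$&$1$&$0.32$&$2.2$&$0.05$&$4.3$&$2a/(2-a)$&$0.8\Delta_1$
\end{tabular}
\end{center}
The function $\Psi$ is homogeneous of degree $m=2/a$. By Lemma~\ref{lem:steps}, consecutive bumps are therefore at distance at most $2\lambda$, and Lemma~\ref{lem:reduce} gives
\begin{equation}\label{eq:Lambda}
\liminf_n\frac{\cR_n}{\cR_n^{\rm lin}}\ \ge\ \Lambda(a):=\frac{\lambda^{2a}(1+c_1\Delta_1+c_2\Delta_2)^2}{H(a)\,(N_1+N_2+N_3)^2}.
\end{equation}
Here $K(x,x')=\frac3{2\sqrt2}\exp\{\frac3{16}(x+x')^2-\frac38(x-x')^2\}$ and, writing $K(x)$ for $K(x,x)$,
\begin{align*}
N_1^2&=K(-\lambda)-2c_1K(-\lambda,\,m_1-\lambda)+c_1^2K(m_1-\lambda),\\
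N_2^2&=c_1^2K(m_1-3\lambda)-2c_1c_2K(m_1-3\lambda,\,m_2-3\lambda)+c_2^2K(m_2-3\lambda),\\
N_3^2&=c_2^2K(m_2-5\lambda).
\end{align*}

Within each row the $N_j$ do not depend on $a$, and $\log\Lambda$ is concave. Indeed $(-\log H)''=-1/\{a(1-a)\}\le-4$. The term $2\log(1+c_1\Delta_1+c_2\Delta_2)$ is constant in row 1. In rows 2 and 3 it has the form $2\log(2-ca)-2\log(2-a)$ for a constant $c$, so its second derivative is at most $2/(2-a)^2\le2$. It is therefore enough to evaluate $\Lambda$ at the endpoints of each range. In the following table the $N_j$ are rounded up and the values of $\Lambda$ are rounded down.
\begin{center}
\begin{tabular}{c|ccc|cc}
row&$N_1$&$N_2$&$N_3$&$\Lambda$ at left endpoint&$\Lambda$ at right endpoint\\\hline
1&$1.4049$&$0.1846$&$0$&$0.877$&$0.864$\\
2&$1.4162$&$0.2887$&$0.0340$&$0.865$&$0.856$\\
3&$1.5665$&$0.4221$&$0.0619$&$0.855$&$0.859$
\end{tabular}
\end{center}
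All six values exceed $1/1.17=0.8547\ldots$, which proves the general bound.

If $(\beta,d)=(2,1)$, then $a=4/5$, and Lemma~\ref{lem:steps}(iii) allows $\Delta_2=1.13$ in row 3. Then \eqref{eq:Lambda} gives
\[
\Lambda\ge\frac{1.4831^2}{0.6063\cdot2.0505^2}>0.8628>\frac1{1.16}.
\]
If $\beta=d$, then $a=2/3$, and Lemma~\ref{lem:steps}(ii) allows $\Delta_1=1$ in row 1. This gives $\Lambda>0.874>1/1.15$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
Put $\iota(t):=(\E_t\|\rho_t\|_2^2)^{1/2}$. We have $|\kappa_t(u;v)-\kappa_t(u;v')|\le\iota(t)\|v-v'\|_2$, and \eqref{eq:size} gives $|\partial_u\kappa_t(u;v)|\le\iota(t)\|v\|_2\{u\wedge(1-u)\}^{-1/2}$. Hence $u\mapsto\kappa_t(u;\alpha(t,u))$ is absolutely continuous and vanishes at $0$ and $1$, and $D\alpha$ is integrable. In particular, $\int_0^1D\alpha\,du=\dv\bar\alpha$ and $\iint D\alpha=0$.

Let $T_0\subset T$ be a compact set outside which $\alpha$ vanishes. Project $\hat\psi$ onto a compact interval $[y_1,y_2]$ containing $\psi(T_0)$; this does not increase the risk on $T_0$. Let $F_t$ and $Q_t$ be the distribution and quantile functions of the projected estimator, and put $G(t,u):=\int_0^u\alpha(t,v)\,dv$.

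Fix $y$. The argument for \eqref{eq:NP} shows that, for almost every $t$, we have $v^\top\nabla_tF_t(y)\ge-\kappa_t(F_t(y);v)$ for all $v\in\R^k$. Taking $v=\alpha(t,F_t(y))$ and using the chain rule for weak derivatives, we obtain the analogue of \eqref{eq:level}:
\[
\int_0^{F_t(y)}D\alpha\,du=(\dv_tG)(t,F_t(y))-\kappa_t\bigl(F_t(y);\alpha(t,F_t(y))\bigr)\ \le\ \dv\bigl[G(t,F_t(y))\bigr].
\]
The right side integrates to zero, because the field has compact support. Integrating over $y\in[y_1,y_2]$ gives $\iint Q_t\,D\alpha\ge0$, as in Lemma~\ref{lem:key}. Therefore
\[
-\int_T\psi\,\dv\bar\alpha\ \le\ \int_{T_0}\int_0^1\bigl(Q_t(u)-\psi(t)\bigr)D\alpha\,du\,dt,
\]
and the Cauchy--Schwarz inequality with weight $\mu$ completes the proof.
\end{proof}

\end{document}
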